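# Permanent Hoarding under Transition Uncertainty and Complete Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A household that learns the transition matrix of its environment by Bayes' rule eventually knows the truth. We ask whether it eventually acts on it. We work in the savings model of Ma and Zhang (2026), with finitely many candidate matrices and constant relative risk aversion above one. Almost surely, either the household converges to the full-information consumption rule, or its wealth diverges while its consumption–wealth ratio falls to zero exponentially. The second outcome has positive probability exactly when the mean log return exceeds an explicit threshold, a ratio of relative entropy to a spectral exponent. It can occur even when wealth has no trend under full information. We assume that the candidates are irreducible with common support, that the true matrix is among them and has a positive asymptotic marginal propensity to consume, and that returns and income are unbounded with all moments finite. Knife-edge parameter values are excluded.

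## 1. Introduction

Uncertainty about the persistence of economic regimes is usually thought to matter for a while and then to fade. Posterior beliefs converge to the truth, precautionary savings are run down, and the household comes to resemble one that knew the truth from the start. This reasoning is a common justification for imposing rational expectations in models of the long-run wealth distribution.

Ma and Zhang (2026) provide a framework in which it can be tested. Their household faces Markov discounting, returns and income, and learns which of finitely many transition matrices generates the data. They construct the optimal policy and show that it is continuous in beliefs. Their simulations display a wealth gap between learning and informed households, which they describe as permanent. Their theorems do not address the long run. This paper determines when the effect of transition uncertainty is in fact permanent.

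Continuity in beliefs does not settle the matter, because it need not be uniform in wealth. Our first result identifies the consumption rule up to constants that depend on neither wealth nor beliefs. With constant relative risk aversion $\gamma>1$, and under the regularity conditions of Section 2,

$$
\frac{c^*(w,z,\theta)}{w}\asymp\Big(\sum_i\theta_i(1+w)^{\delta_i}\Big)^{-1/\gamma}.
$$

Here $\theta_i$ is the weight on candidate $i$, and $\delta_i\ge0$ is determined by a spectral radius equation. The exponent $\delta_i$ is positive when candidate $i$ makes long runs of poor returns sufficiently likely. The influence of such a candidate increases with wealth.

This sets up a race. Evidence reduces the weight on a false candidate at an exponential rate $I_i$, its relative entropy rate. A household that saves almost everything accumulates wealth at the mean log return $g$. If $\delta_ig>I_i$, wealth can outrun the evidence, and near-total saving sustains itself.

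Our main theorems turn this into a classification. Let $g^*=\min_i I_i/\delta_i$ over the false candidates, and let $g_0<g$ be the growth rate of a wealthy informed household. Suppose that the informed household consumes a positive share of wealth in the limit, that returns and income are unbounded above, and that the parameters are not on a knife edge.

- If $g<g^*$, the household almost surely converges to the full-information rule.
- If $g_0<g^*<g$, it hoards forever with positive probability, from every initial wealth and every prior with full support.
- If $g^*<g_0$, it almost surely hoards forever.

Beliefs converge exponentially to the truth in all three cases. In the middle case with two candidates, a prior weight $\varphi$ on the false one leads to hoarding with probability $\varphi^{\zeta+o(1)}$, for an explicit $\zeta\in(0,1]$.

We give two applications. In the calibration of Ma and Zhang (2026), the wealth gap vanishes almost surely. In a model with $\gamma=3$ and uncertainty about the duration of rare crises, the wealth of the informed household has no trend, while that of the learning household grows exponentially with positive probability.

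**Related Literature.** For a known transition matrix, Ma, Stachurski and Toda (2020) establish optimality and stability results. Ma and Toda (2021) characterize the asymptotic marginal propensity to consume (MPC) and show that it can be zero. That case drives our mechanism. We need the exact order of consumption in it, uniformly over beliefs, and their limit theorem does not provide this. Ma and Toda (2025) obtain power-law consumption from a preference for wealth. Here preferences are homothetic and the exponent comes from the return process.

It is known that unlikely models can dominate choice under power utility. Geweke (2001) and Weitzman (2007) show this for heavy-tailed predictive distributions. Closest to our setting, Bäuerle and Grether (2017) prove that a Bayesian investor with risk aversion above one behaves as if the worst drift were true when the horizon tends to infinity with the data held fixed. We let the data accumulate. The worst model then need not prevail, and the outcome can be random. Collin-Dufresne, Johannes and Lochstoer (2016) find quantitatively that learning about rare events has long-lasting effects on asset prices under recursive preferences.

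Our threshold trades entropy against growth, as survival indices do in the market selection literature (Blume and Easley, 2006; Yan, 2008). Kogan, Ross, Wang and Westerfield (2006) show that a vanishing trader can retain an effect on prices. In our problem the competitors are models held by a single household, and the growth rate that decides the contest depends on which of them is ahead. Finally, permanent effects can arise from incomplete learning (Kaji, Kandori and Yamamoto, 2026). Here the data are exogenous and opinions merge in the sense of Blackwell and Dubins (1962).

Section 2 presents the model and the estimates for the optimal policy. Section 3 states the long-run results, and Section 4 applies them. All proofs are in the appendices.

## 2. The Optimal Policy

This section recalls the model and the known results that we use. It then describes how consumption depends jointly on wealth and beliefs.

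### 2.1. Problem Statement

The household maximizes $\mathbb E\sum_{t\ge0}B_tu(c_t)$, where $B_t=\beta_1\cdots\beta_t$ and $B_0=1$, subject to

$$
w_{t+1}=R_{t+1}(w_t-c_t)+Y_{t+1},\qquad 0\le c_t\le w_t.
$$

The variables $\beta_t,R_t,Y_t$ are functions of $(Z_t,\epsilon_t)$. The chain $\{Z_t\}$ takes values in a finite set $\mathsf Z$, and $\{\epsilon_t\}$ is IID and independent of it. The transition matrix is one of $P_1,\dots,P_N$, with $N\ge2$. The belief $\theta_t$ lies in the simplex $\Theta$ and evolves by

$$
\theta_{t+1,i}=\frac{\theta_{ti}P_i(Z_t,Z_{t+1})}{P_{\theta_t}(Z_t,Z_{t+1})},\qquad P_\theta:=\sum_i\theta_iP_i. \tag{1}
$$

The state space is $\mathsf S=(0,\infty)\times\mathsf Z\times\Theta$. Hats denote next period values. We write $\mathbb E_{z,\theta}$ for the subjective expectation and $\mathbb E_z$ for the expectation over the innovation with the state fixed at $z$. For $a\in\mathbb R$, let $D_a=\operatorname{diag}(\mathbb E_z\beta R^a)_{z\in\mathsf Z}$. The spectral radius is denoted by $r(\cdot)$.

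**Assumption 2.1.**

1. $u(c)=c^{1-\gamma}/(1-\gamma)$ with $\gamma>1$.
2. In each state, $\beta$, $R$ and $Y$ are strictly positive and have finite moments of all real orders.
3. The matrices $P_i$ are distinct and irreducible, and they have the same zero entries.

### 2.2. Known Optimality Results

The next condition is the stability assumption of Ma and Zhang (2026), in the form that their proofs use.

**Assumption 2.2.** There are a partial order on $\mathsf Z$ and an irreducible, stochastically monotone transition matrix $P^*$ whose rows stochastically dominate those of every $P_i$. For $a\in\{0,1\}$, the map $z\mapsto\mathbb E_z\beta R^a$ is nondecreasing and $r(P^*D_a)<1$.

Their statement also asks that $P^*$ be a candidate and that $\beta$ and $R$ be pointwise monotone in $z$. Their proofs use neither requirement, and their application relies on the weaker form above. We need Assumption 2.2 only to obtain the following facts.

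**Proposition 2.1** (Ma and Zhang, 2026; Ma and Toda, 2021). *Let Assumptions 2.1–2.2 hold.*

1. *$r(P_iD_a)<1$ for all $i$ and $a\in\{0,1\}$.*
2. *There is a continuous optimal policy $c^*$ on $\mathsf S$ with $0<c^*\le w$. It is increasing and concave in $w$, and $u'(c^*)-u'(w)$ is bounded. It satisfies $\mathbb E_{z,\theta}B_tu'(c_t)w_t\to0$ and*
$$
u'(c^*(w,z,\theta))=\max\{\mathbb E_{z,\theta}\hat\beta\hat R\,u'(c^*(\hat w,\hat Z,\hat\theta)),\,u'(w)\}. \tag{2}
$$
3. *Let $c^i=c^*(\cdot,\cdot,e_i)$ be the policy of a household that is certain of $P_i$, and let*
$$
(F_ix)(z)=\big(1+[(P_iD_{1-\gamma}x)(z)]^{1/\gamma}\big)^\gamma .
$$
*If $r(P_iD_{1-\gamma})<1$, then $F_i^n\mathbf 1$ increases to a finite vector $x^*$, and $c^i(w,z)/w\to x^*(z)^{-1/\gamma}\in(0,1)$ as $w\to\infty$. Otherwise $c^i(w,z)/w\to0$.*

Parts 1 and 2 follow from Theorem 2.1 and Propositions A.1, 2.2 and 3.5 of Ma and Zhang (2026). Part 3 is Theorems 2.3 and 2.5 of Ma and Toda (2021).

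### 2.3. Consumption across Wealth and Beliefs

We exclude the boundary case in part 3.

**Assumption 2.3.** $r(P_iD_{1-\gamma})\ne1$ for all $i$.

Call $P_i$ *fragile* if $r(P_iD_{1-\gamma})>1$. The map $p\mapsto r(P_iD_{-p})$ is log-convex (Kingman, 1961) and is less than one at $p=0$. For a fragile candidate there is therefore a unique $p_i\in(0,\gamma-1)$ with

$$
r(P_iD_{-p_i})=1,
$$

and $r(P_iD_{-p})>1$ for $p>p_i$. For the other candidates put $p_i=\gamma-1$. In both cases let

$$
\delta_i:=\gamma-1-p_i.
$$

Thus $\delta_i>0$ exactly when $P_i$ is fragile.

**Theorem 2.1** (Uniform estimates for the optimal policy). *Under Assumptions 2.1–2.3, there is a constant $C$ such that the following hold for all $(w,z,\theta)\in\mathsf S$.*

1. *Consumption satisfies*
$$
C^{-1}\sum_i\theta_i(1+w)^{\delta_i}\le\Big(\frac{w}{c^*(w,z,\theta)}\Big)^\gamma\le C\sum_i\theta_i(1+w)^{\delta_i}.
$$
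2. *If $\theta_j>0$ and $H^j(w,\theta):=\sum_{i\ne j}(\theta_i/\theta_j)(1+w)^{\delta_i-\delta_j}\le1$, then*
$$
\left|\frac{u'(c^*(w,z,\theta))}{\theta_j\,u'(c^j(w,z))}-1\right|\le C\,H^j(w,\theta)^{1/(2\gamma)}.
$$

The weight of candidate $i$ in the decision is therefore $\theta_i(1+w)^{\delta_i}$. Part 2 says that when one of these weights dominates, the corresponding candidate alone determines marginal utility. At a vertex of $\Theta$, part 1 shows that $c^i(w,z)$ has exact order $w^{1-\delta_i/\gamma}$ for large $w$. It also shows that the asymptotic MPC under learning is zero if and only if some fragile candidate has positive weight.

## 3. Long-Run Properties of Consumption and Saving

We now follow the household under the true law $\mathbb P$, and label the true matrix $P_1$. Let $\pi$ be its stationary distribution, and define

$$
g:=\sum_z\pi(z)\,\mathbb E_z\log R,\qquad
I_i:=\sum_{z,\hat z}\pi(z)P_1(z,\hat z)\log\frac{P_1(z,\hat z)}{P_i(z,\hat z)}.
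$$

For $i\ge2$ we have $I_i>0$. From any prior with full support, $t^{-1}\log\theta_{ti}\to-I_i$ almost surely. Let $\alpha(z)=\lim_{w\to\infty}c^1(w,z)/w$, and set

$$
g_0:=g+\sum_z\pi(z)\log(1-\alpha(z)),\qquad g^*:=\min_{i\ge2}\frac{I_i}{\delta_i}\in(0,\infty],
$$

with $I_i/0=\infty$. None of these quantities depends on the income process.

**Assumption 3.1.**

1. $P_1$ is not fragile.
2. In each state, $R$ and $Y$ have unbounded support.
3. $I_i\notin\{\delta_ig,\ \delta_ig_0\}$ for all $i\ge2$.

Part 1 gives $\delta_1=0$, $\alpha>0$ and $g_0<g$. Part 2 holds for lognormal shocks, and part 3 removes knife edges.

We consider two events, *merging* and *hoarding*:

$$
\mathcal M:=\Big\{\frac{c_t}{c^1(w_t,Z_t)}\to1\Big\},\qquad
\mathcal H:=\Big\{\sum_{t\ge0}\frac{c_t}{w_t}<\infty\Big\}.
$$

They are disjoint because $c^1(w,z)\ge\alpha(z)w$. Let $(w_t^\circ,c_t^\circ)$ be the path of an informed household that has the same initial wealth, receives the same shocks and follows $c^1$.

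**Theorem 3.1** (Merging or hoarding). *Let Assumptions 2.1–2.3 and 3.1 hold, and let the prior have full support. Then $\mathbb P(\mathcal M\cup\mathcal H)=1$, and the following hold almost surely.*

1. *On $\mathcal M$, the convergence is exponentially fast and $t^{-1}\log w_t\to\max\{g_0,0\}$. If $g_0<0$, then $w_t-w_t^\circ$ and $c_t-c_t^\circ$ also tend to zero exponentially fast.*
2. *On $\mathcal H$, the ratio $w_t/(R_1\cdots R_t)$ has a finite positive limit, $t^{-1}\log w_t\to g>0$, and*
$$
\frac1t\log\frac{c_t}{w_t}\to-\frac1\gamma\max_{i\ge2}(\delta_ig-I_i)<0.
$$
*If the maximum is attained at a single index $j$, then*
$$
\frac{u'(c_t)}{\theta_{tj}\,u'(c^j(w_t,Z_t))}\to1. \tag{3}
$$

A hoarder's wealth stays within a constant factor of what it would be if nothing were ever consumed. Moreover, (1) and (3) give

$$
P_{\theta_t}(Z_t,Z_{t+1})\frac{u'(c_{t+1})}{u'(c_t)}\sim
P_j(Z_t,Z_{t+1})\frac{u'(c^j(w_{t+1},Z_{t+1}))}{u'(c^j(w_t,Z_t))}.
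$$

The hoarder comes to forecast with the true matrix. Along its path, however, it values contingent claims like a household that is certain of the rejected matrix $P_j$.

The next theorem says which outcome occurs. Let $\psi(w,z,\theta)$ be the probability of $\mathcal H$ from the initial state $(w,z,\theta)$.

**Theorem 3.2** (Threshold for hoarding). *Let Assumptions 2.1–2.3 and 3.1 hold, and consider priors with full support.*

1. *If $g<g^*$, then $\psi\equiv0$.*
2. *If $g_0<g^*<g$, then $\psi>0$ everywhere. With the other arguments fixed, $\psi\to1$ as $w\to\infty$ and $\psi\to0$ as $\theta\to e_1$.*
3. *If $g^*<g_0$, then $\psi\equiv1$.*

By Assumption 3.1, the three cases are exhaustive. In the middle case, both outcomes have positive probability when the prior is close enough to the truth. Identical households with independent shocks then separate into two permanent classes, although they all reach the same limiting belief.

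For two candidates we can measure how sensitive the full-information benchmark is to a small doubt. Let $\chi(s)$ be the spectral radius of the matrix

$$
Q_s(z,\hat z):=P_1(z,\hat z)^{1-s}P_2(z,\hat z)^s\,(1-\alpha(z))^{\delta_2s}\,\mathbb E_{\hat z}R^{\delta_2s}, \tag{4}
$$

whose entries are taken to be zero where those of $P_1$ are.

**Theorem 3.3** (Small prior doubts). *Let Assumptions 2.1–2.3 and 3.1 hold, with $N=2$ and $g_0<g^*<g$. Then $\zeta:=\sup\{s\in(0,1]:\chi(s)<1\}$ lies in $(0,1]$, and for every $(w,z)$,*

$$
\lim_{\varphi\downarrow0}\frac{\log\psi(w,z,(1-\varphi,\varphi))}{\log\varphi}=\zeta.
$$

There are two routes to hoarding. Misleading data can make the false candidate credible, which has probability of order $\varphi$. Alternatively, a favorable history can make the household rich enough to be governed by a candidate that it still considers unlikely. When $\zeta<1$, the second route dominates, and hoarding is far more probable than the prior weight would suggest.

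The theorems do not cover the excluded knife edges, a fragile true matrix, or a continuum of candidates.

## 4. Quantitative Analysis

We apply the threshold to one economy on each side of it.

### 4.1. Uncertainty about Business Cycles

The monthly calibration of Ma and Zhang (2026) has $\gamma=2$, $\beta=e^{-0.05/12}$, lognormal income in each state, and

$$
R=R_f\big(0.4\,e^{\mu(z)+\sigma(z)\epsilon}+0.6\big),\qquad\epsilon\sim N(0,1).
$$

Here $\log R_f=3.084\times10^{-4}$, $\mu=(0.007139,-0.001735)$ and $\sigma=(0.0391,0.0577)$. With the true matrix listed first, the candidates are

$$
P_1=\begin{bmatrix}0.9855&0.0145\\0.0968&0.9032\end{bmatrix},\qquad
P_2=\begin{bmatrix}0.8&0.2\\0.3&0.7\end{bmatrix}.
$$

**Proposition 4.1** (A transitory gap). *In this calibration, $g^*=\infty$ and $g_0<0$. For every prior with full support, $w_t-w_t^\circ\to0$ and $c_t-c_t^\circ\to0$ almost surely.*

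Along sample paths, then, the gap in this calibration is not permanent. The convergence may be slow, so the result is compatible with a gap that lasts throughout a long simulation.

### 4.2. Uncertainty about the Duration of Crises

Now let a period be a year, with a normal state and a crisis state. The discount factor is constant, income is lognormal, and $R=\bar R(z)e^{\sigma\epsilon}$ with $\bar R=(1.03,0.8)$ and $\epsilon\sim N(0,1)$. Take

$$
P_1=\begin{bmatrix}0.98&0.02\\0.5&0.5\end{bmatrix},\qquad
P_2=\begin{bmatrix}0.98&0.02\\0.1&0.9\end{bmatrix}.
$$

Crises last two years on average, but the household considers it possible that they last ten.

**Proposition 4.2** (A permanent gap). *Let $\gamma=3$ and $\beta=0.94$. For all sufficiently small $\sigma>0$, Assumptions 2.1–2.3 and 3.1 hold and $g_0<0<g^*<g$. Hence $t^{-1}\log w_t^\circ\to0$ almost surely, whereas for every prior with full support, $t^{-1}\log w_t\to g>0$ with positive probability.*

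Table 1 gives rounded numerical values for nearby preferences in the limit $\sigma\to0$. They are illustrations and are not used in any proof.

| $\gamma$ | $\beta$ | $\delta_2$ | $g_0$ | $g^*$ | $g$ | Hoarding |
|---|---|---|---|---|---|---|
| 2 | 0.94 | 0.34 | −1.9 | 5.7 | 2.0 | probability zero |
| 3 | 0.94 | 1.34 | −0.4 | 1.5 | 2.0 | positive probability, $\zeta=1$ |
| 3 | 0.97 | 1.54 | 0.7 | 1.3 | 2.0 | positive probability, $\zeta\approx0.4$ |
| 3.5 | 0.97 | 2.04 | 1.7 | 1.0 | 2.0 | probability one |

*Table 1. Growth rates are in percent per year.*

The example shows why uncertainty about transitions favors hoarding. Evidence about the duration of crises arrives only during crises, so $I_2$ is proportional to their long-run frequency. By contrast, the bound $\delta_2>1$ in the proof of Proposition 4.2 does not depend on that frequency. As crises become rarer, the threshold $g^*$ tends to zero.

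## Appendix A. Proof of Section 2 Results

Let $m=\gamma-1$. The letter $C$ denotes positive constants that do not depend on $(w,z,\theta)$, and $\asymp$ denotes two-sided bounds with such constants. Let $\mathbb P^i$ and $\mathbb E^i$ refer to the law of the shocks under $P_i$ with $Z_0=z$, and let $\{\mathcal F_t\}$ be their natural filtration. By Bayes' rule, $\mathbb E_{z,\theta}=\sum_i\theta_i\mathbb E^i$.

Under any feasible plan, wealth is at most $\tilde w_t$, where $\tilde w_0=w$ and $\tilde w_t=R_t\tilde w_{t-1}+Y_t$. Define the minimal cost

$$
J(w,z,\theta):=\inf\ \mathbb E_{z,\theta}\sum_{t\ge0}B_tc_t^{-m},
$$

where the infimum is over all feasible adapted plans. Put $J^i=J(\cdot,\cdot,e_i)$. Consuming everything in each period is feasible, and $r(P_iD_0)<1$. Hence

$$
w^{-m}\le J(w,z,\theta)\le w^{-m}+C. \tag{5}
$$

**Lemma A.1** (Envelope formula). *The policy $c^*$ attains $J$. The function $J$ is convex and differentiable in $w$, with $-J_w=m\,(c^*)^{-\gamma}$.*

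*Proof.* Let $(c_t,s_t)$ be consumption and saving under $c^*$, and let $(c_t',s_t')$ be another plan with finite cost. Put $\Delta_t=s_t'-s_t$. Then $c_0'-c_0=-\Delta_0$ and $c_t'-c_t=R_t\Delta_{t-1}-\Delta_t$ for $t\ge1$. With expectations under the subjective law, concavity of $u$ gives

$$
\mathbb E\sum_{t\le n}B_t[u(c_t')-u(c_t)]\le
\sum_{t<n}\mathbb E\,B_t\big[\mathbb E(\beta_{t+1}R_{t+1}u'(c_{t+1})\mid\mathcal F_t)-u'(c_t)\big]\Delta_t-\mathbb E\,B_nu'(c_n)\Delta_n.
$$

All terms are integrable, since $u'(c_t)\le Y_t^{-\gamma}+C$ for $t\ge1$ and $|\Delta_t|\le\tilde w_t$. By (2), each bracket on the right is nonpositive, and it vanishes unless $s_t=0$, in which case $\Delta_t\ge0$. The right side is thus at most $\mathbb E B_nu'(c_n)w_n$, which tends to zero. So $c^*$ attains $J$.

Convexity follows from the linearity of the constraints. For the derivative we use the argument of Benveniste and Scheinkman (1979). Changing only initial consumption gives $J(w+h)\le J(w)+(c^*+h)^{-m}-(c^*)^{-m}$ for $h>-c^*$. A convex function that is touched from above by a differentiable function has the same derivative at the point of contact. ∎

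The next lemma compares the learning problem with the informed problems. Its upper bound divides resources among the candidates, a device familiar from universal portfolios (Cover, 1991).

**Lemma A.2** (Separate accounts). *At every state,*

$$
\sum_i\theta_iJ^i\le J\le\Big(\sum_i(\theta_iJ^i)^{1/\gamma}\Big)^\gamma.
$$

*Proof.* Every plan costs at least $J^i$ under $\mathbb P^i$, which gives the lower bound.

Let $\{c_t^i\}$ be the plan generated by $c^i$ from $(w,z)$. It is feasible along every history. For $\lambda\in\Theta$, the plan $\sum_i\lambda_ic_t^i$ is therefore feasible, and it is at least $\lambda_ic_t^i$ for each $i$. Its cost is at most $\sum_{i:\theta_i>0}\theta_i\lambda_i^{-m}J^i$. Taking $\lambda_i$ proportional to $(\theta_iJ^i)^{1/\gamma}$ gives the upper bound. ∎

**Lemma A.3** (Order of the informed cost). *For each $i$, $J^i(w,z)\asymp w^{-m}(1+w)^{\delta_i}$.*

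*Proof.* By (5), it suffices to show that $J^i\asymp w^{-p}$ for large $w$, where $p=p_i$. All expectations are under $\mathbb P^i$. Let $\rho(q)=r(P_iD_{-q})$, with positive right eigenvector $v_q$. Conditional on the current state $z$,

$$
\mathbb E\,\hat\beta\hat R^{-q}v_q(\hat Z)=\rho(q)v_q(z). \tag{6}
$$

Suppose first that $P_i$ is not fragile, so that $p=m$. The lower bound is in (5). For $a\in(0,1)$, the plan $c_t=a(1-a)^twR_1\cdots R_t$ is feasible. It costs at most $C(aw)^{-m}\sum_t[(1-a)^{-m}\rho(m)]^t$, and the series converges for small $a$.

From now on let $P_i$ be fragile, so that $\rho(p)=1$ and $\rho(q)>1$ for $q>p$.

**Step 1: lower bound.** Fix $q\in(p,\min\{p+1,m\})$ and let $f(x,z)=x^{-p}v_p(z)+x^{-q}v_q(z)$. For $a>0$, convexity gives $(Rx+Y)^{-a}\ge(Rx)^{-a}-aY(Rx)^{-a-1}$. Together with (6), this yields, for $x\ge1$,

$$
\mathbb E\,\hat\beta f(\hat Rx+\hat Y,\hat Z)\ge f(x,z)+(\rho(q)-1)x^{-q}v_q(z)-Cx^{-p-1}.
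$$

Since $q<p+1$, the right side is at least $f(x,z)$ whenever $x\ge\bar x$, for some $\bar x\ge1$.

Let $\tau=\inf\{t:\tilde w_t<\bar x\}$. Then $B_tf(\tilde w_t,Z_t)$, stopped at $\tau$, is a submartingale. Moreover, $f\le Cx^{-m}$ for $x<\bar x$ and $f\le C$ for $x\ge\bar x$. Therefore

$$
f(w,z)\le C\,\mathbb E[B_\tau\tilde w_\tau^{-m};\tau\le n]+C\,\mathbb EB_n\le CJ^i(w,z)+C\,\mathbb EB_n,
$$

where the last step uses $c_\tau\le\tilde w_\tau$. Since $\mathbb EB_n\to0$, we obtain $J^i\ge C^{-1}w^{-p}$.

**Step 2: upper bound.** Let $\kappa=(1+p)/\gamma\in(0,1)$, and now set $q=\kappa m=p+1-\kappa>p$. Let $f(x,z)=x^{-p}v_p(z)-Ax^{-q}v_q(z)$, with $A>0$ to be chosen. Suppose that $x^{\kappa-1}\le1/2$, and put $\hat x=\hat R(x-x^\kappa)$. Using (6) and $(1-x^{\kappa-1})^{-p}\le1+Cx^{\kappa-1}$, we get

$$
\mathbb E\,\hat\beta f(\hat x,\hat Z)\le f(x,z)+x^{-q}\big[Cv_p(z)-A(\rho(q)-1)v_q(z)\big].
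$$

Fix $A$ so large that the bracket is at most $-2$. Since $f$ is negative only for $x$ in a bounded set, its negative part is at most $Cx^{-q-1}$ for all $x>0$. Also $\hat x\ge\hat Rx/2$. Hence there is an $\bar x$ with $\bar x^{\kappa-1}\le1/2$ such that, for $x\ge\bar x$,

$$
\mathbb E\,\hat\beta f^+(\hat x,\hat Z)\le f(x,z)-2x^{-q}+Cx^{-q-1}\le f^+(x,z)-x^{-q}. \tag{7}
$$

For $w\ge\bar x$, let $x_0=w$ and $x_{t+1}=R_{t+1}(x_t-x_t^\kappa)$ until $\tau=\inf\{t:x_t<\bar x\}$. Consume $x_t^\kappa$ for $t<\tau$ and $Y_t$ for $t\ge\tau$. This plan is feasible, because $w_t\ge x_t$ before $\tau$ and $w_t\ge Y_t$ for $t\ge1$. Summing (7) bounds its cost before $\tau$:

$$
S:=\mathbb E\sum_{t<\tau}B_tx_t^{-q}\le f^+(w,z)\le Cw^{-p}.
$$

The remaining cost is at most $\mathbb E[B_\tau(Y_\tau^{-m}+C);\tau<\infty]$. On $\{\tau=t+1\}$ we have $R_{t+1}x_t<2\bar x$. The remaining cost is therefore at most

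$$
(2\bar x)^q\,\mathbb E\sum_{t<\tau}B_tx_t^{-q}\,\beta_{t+1}R_{t+1}^{-q}(Y_{t+1}^{-m}+C)\le CS.
$$

Thus $J^i\le Cw^{-p}$. ∎

*Proof of Theorem 2.1.* Fix $(z,\theta)$ and let $\Phi(w)=w^{-m}\sum_i\theta_i(1+w)^{\delta_i}$. Lemmas A.2 and A.3 give $J\asymp\Phi$. We also have $\Phi(w/2)\le2^m\Phi(w)$ and, for $\lambda>1$, $\Phi(\lambda w)\le\lambda^{-\min_ip_i}\Phi(w)$. We can therefore fix $\lambda>1$, independent of the state, such that $J(\lambda w)\le J(w)/2$. By convexity,

$$
\frac{J(w)-J(\lambda w)}{\lambda-1}\le-wJ_w(w)\le2J(w/2).
$$

So $-wJ_w\asymp\Phi$, and part 1 follows from Lemma A.1.

For part 2, write $H=H^j(w,\theta)$. The case $H=0$ is trivial, so let $0<H\le1$. Put $\nu(x)=-J_w^j(x)=m\,c^j(x,z)^{-\gamma}$. For $x\in[w/2,2w]$, Lemma A.3 gives $\theta_iJ^i(x)\le CH\theta_jJ^j(x)$ for $i\ne j$. Lemma A.3 and part 1 give $J^j(x)\le Cw\nu(w)$. By Lemma A.2,

$$
0\le J(x)/\theta_j-J^j(x)\le CH^{1/\gamma}w\nu(w).
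$$

For $h\in(0,1/2]$, bound $J_w(w)$ by the difference quotients of $J$ between $w$ and $(1\pm h)w$. Using the last display and the convexity of $J^j$, we obtain

$$
\nu((1+h)w)-\frac{CH^{1/\gamma}}{h}\nu(w)\le-\frac{J_w(w)}{\theta_j}\le\nu((1-h)w)+\frac{CH^{1/\gamma}}{h}\nu(w).
$$

Since $c^j$ is positive and concave, $c^j(x,z)/x$ is nonincreasing. Hence $\nu((1+h)w)\ge(1+h)^{-\gamma}\nu(w)$ and $\nu((1-h)w)\le(1-h)^{-\gamma}\nu(w)$. Divide by $\nu(w)$ and take $h=H^{1/(2\gamma)}/2$. ∎

## Appendix B. Proof of Section 3 Results

Here $\mathbb P=\mathbb P^1$, under which $(w_t,Z_t,\theta_t)$ is a Markov process. Let $\iota$ be the smallest positive entry of the candidate matrices, so that $\hat\theta_i\ge\iota\theta_i$. Write $a^+=\max\{a,0\}$, and define

$$
\Pi_t:=\prod_{k=1}^tR_k,\qquad L_{ti}:=\prod_{k=1}^t\frac{P_i(Z_{k-1},Z_k)}{P_1(Z_{k-1},Z_k)},\qquad
H_t:=H^1(w_t,\theta_t)=\sum_{i\ge2}\frac{\theta_{0i}}{\theta_{01}}L_{ti}(1+w_t)^{\delta_i}.
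$$

By the law of large numbers, $t^{-1}\log\Pi_t\to g$ and $t^{-1}\log L_{ti}\to-I_i$ almost surely, so $\theta_{t1}\to1$. By the Borel–Cantelli lemma, $t^{-1}\log R_t$ and $t^{-1}\log Y_t$ tend to zero.

Theorem 2.1 gives

$$
(w_t/c_t)^\gamma\asymp\theta_{t1}(1+H_t),\qquad|c_t-c^1(w_t,Z_t)|\le Cw_tH_t^{1/(2\gamma)}. \tag{8}
$$

For small $H_t$, the second bound follows from part 2 and $1\le1/\theta_{t1}\le1+H_t$. Otherwise it holds because both consumption levels lie in $[0,w_t]$.

We repeatedly use Lévy's zero–one law in the following form: an event $E$ occurs almost surely on $\{\limsup_t\mathbb P(E\mid\mathcal F_t)>0\}$.

**Lemma B.1** (Linear recursions). *Let $0\le x_t\le a_tx_{t-1}+b_t$ for all large $t$, with $a_t>0$ and $b_t\ge0$. If $t^{-1}\sum_{k\le t}\log a_k\to\lambda\in\mathbb R$ and $\limsup t^{-1}\log b_t\le\mu$, then $\limsup t^{-1}\log x_t\le\max\{\lambda,\mu\}$.*

*Proof.* Put $A_t=a_1\cdots a_t=e^{\lambda t+o(t)}$. For a large fixed $n$ and $t>n$, we have $x_t\le A_t(x_n/A_n+\sum_{n<k\le t}b_k/A_k)$. The term in parentheses is at most $e^{(\mu-\lambda)^+t+o(t)}$. ∎

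**Lemma B.2** (Windfalls). *For every $K>0$, the probability that $\hat w\ge K(1+w)$ is bounded away from zero over all current states.*

*Proof.* Let $s=w-c^*$. By (2),

$$
(c^*)^{-\gamma}\ge\mathbb E_{z,\theta}\hat\beta\hat R(\hat Rs+\hat Y)^{-\gamma}\ge(1+s)^{-\gamma}\min_{z'}\mathbb E_{z'}\beta R(R+Y)^{-\gamma}.
$$

Hence $1+w\le C(1+s)$. If $s\ge1$, then $\hat w\ge\hat R(1+s)/2$. If $s<1$, then $\hat w\ge\hat Y(1+s)/2$. The claim follows because $R$ and $Y$ are unbounded in each of finitely many states. ∎

**Lemma B.3** (Escape). *Suppose that $\delta_ig>I_i$. Then $\psi(w,z,\theta)\to1$ uniformly as $\theta_iw^{\delta_i}\to\infty$. For each $h>0$, $\psi$ is bounded away from zero on $\{\theta_i(1+w)^{\delta_i}\ge h\}$.*

*Proof.* Let $\Gamma_t=\Pi_t^{\delta_i}L_{ti}/\max_jL_{tj}$. Since $t^{-1}\log\Gamma_t\to\delta_ig-I_i>0$, the sum $\Xi=\sum_t\Gamma_t^{-1/\gamma}$ is almost surely finite. Its law depends on the initial state only through $z$.

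Suppose that $\sum_{k<t}c_k/w_k\le1/2$. Then $w_t\ge w\Pi_t\prod_{k<t}(1-c_k/w_k)\ge w\Pi_t/2$. Since $\theta_{ti}\ge\theta_iL_{ti}/\max_jL_{tj}$, Theorem 2.1 gives a constant $C_0$ such that

$$
c_t/w_t\le C_0(\theta_iw^{\delta_i})^{-1/\gamma}\,\Gamma_t^{-1/\gamma}.
$$

By induction, $\sum_tc_t/w_t\le1/2$ on the event $\{2C_0\Xi\le(\theta_iw^{\delta_i})^{1/\gamma}\}$. This proves the first claim.

For the second claim, the event in Lemma B.2 gives $\hat\theta_i\hat w^{\delta_i}\ge\iota K^{\delta_i}h$. Take $K$ large and apply the first claim at the next date. ∎

We next compare wealth with linear recursions while $H_t$ is small. For $|\eta|$ small, let

$$
a_t(\eta):=R_t(1-\alpha(Z_{t-1})+\eta),\qquad A_t(\eta):=\prod_{k=1}^ta_k(\eta).
$$

Then $t^{-1}\log A_t(\eta)$ converges almost surely to a constant $g_\eta$, and $g_\eta\to g_0$ as $\eta\to0$.

Recall that $c^1(w,z)/w$ decreases to $\alpha(z)$. By (8), for each small $\eta>0$ there are $h_\eta\in(0,1)$ and $\bar w_\eta>0$ such that, whenever $H_{t-1}\le h_\eta$,

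$$
w_t\le a_t(\eta)w_{t-1}+Y_t,\qquad\text{and}\qquad w_t\ge a_t(-\eta)w_{t-1}\ \text{ if }w_{t-1}\ge\bar w_\eta. \tag{9}
$$

Let $\tau_\eta=\inf\{t\ge0:H_t>h_\eta\}$. Define $x_0=1$ and $x_t=a_t(\eta)x_{t-1}+Y_t$, and put $\Lambda_t=\max_{i\ge2}L_{ti}(1+x_t)^{\delta_i}$. The law of $\{\Lambda_t\}$ depends on the initial state only through $z$. Induction on (9) gives $w_t\le(1+w_0)x_t$ for $t\le\tau_\eta$, and hence

$$
H_t\le H_0\Lambda_t\quad\text{for }t\le\tau_\eta. \tag{10}
$$

In the same way,

$$
w_n\ge w_0A_n(-\eta)\quad\text{if }n\le\tau_\eta\text{ and }w_0\min_{t\le n}A_t(-\eta)\ge\bar w_\eta. \tag{11}
$$

**Lemma B.4** (Growth without hoarding). *Almost surely on $\mathcal M_0:=\{H_t\to0\}$, we have $t^{-1}\log w_t\to g_0^+$.*

*Proof.* On $\mathcal M_0$, (9) and Lemma B.1 give $\limsup t^{-1}\log w_t\le g_\eta^+$ for every small $\eta>0$. This yields the upper bound. If $g_0\le0$, the lower bound follows from $w_t\ge Y_t$.

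Let $g_0>0$, and take $\eta>0$ with $g_{-\eta}>0$. There is a $b>0$ such that $\inf_tA_t(-\eta)\ge b$ with probability at least $1/2$ from every $z$. Consider

$$
E_n:=\{\liminf_tt^{-1}\log w_t\ge g_{-\eta}\}\cup\{\sup_{t\ge n}H_t>h_\eta\}.
$$

From any state, wealth exceeds $\bar w_\eta/b$ in the next period with probability bounded away from zero, by Lemma B.2. Applying (11) from that date shows that $\mathbb P(E_n\mid\mathcal F_t)$ is bounded away from zero for $t\ge n$. By Lévy's law, $\mathbb P(E_n)=1$ for all $n$. On $\mathcal M_0$, the second event in the union fails for large $n$, so the first holds. Let $\eta\downarrow0$ along a sequence. ∎

*Proof of Theorem 3.1.* **Step 1: the dichotomy.** Since $w_t\le R_tw_{t-1}+Y_t$, Lemma B.1 gives $\limsup t^{-1}\log(1+w_t)\le g^+$. Fix $i\ge2$. If $\delta_ig<I_i$, then $\delta_ig^+<I_i$, and the $i$th term of $H_t$ tends to zero almost surely. If $\delta_ig>I_i$, then $\mathcal H$ occurs almost surely on $\{\limsup_t\theta_{ti}(1+w_t)^{\delta_i}>0\}$. This follows from Lemma B.3 and Lévy's law, because $\mathbb P(\mathcal H\mid\mathcal F_t)=\psi(w_t,Z_t,\theta_t)$.

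Thus $\mathbb P(\mathcal M_0\cup\mathcal H)=1$. By (8), $\mathcal M_0\subset\mathcal M$. Since $\mathcal M$ and $\mathcal H$ are disjoint, $\mathcal M=\mathcal M_0$ up to a null set.

**Step 2: merging.** By Lemma B.4, on $\mathcal M_0$,

$$
t^{-1}\log H_t\to\max_{i\ge2}(\delta_ig_0^+-I_i). \tag{12}
$$

The limit is nonzero by Assumption 3.1, and it cannot be positive when $H_t\to0$. So $H_t$ decays exponentially. By (8), so does $c_t/c^1(w_t,Z_t)-1$.

Suppose that $g_0<0$. Then $w_t=e^{o(t)}$, and $\xi_t:=|c_t-c^1(w_t,Z_t)|$ decays exponentially. By concavity, all difference quotients of $c^1(\cdot,z)$ lie in $[\alpha(z),1]$. Hence $d_t:=|w_t-w_t^\circ|$ satisfies

$$
d_t\le a_t(0)\,d_{t-1}+R_t\xi_{t-1}.
$$

By Lemma B.1, $d_t$ decays exponentially. So does $|c_t-c_t^\circ|\le d_t+\xi_t$.

**Step 3: hoarding.** On $\mathcal H$ we have $c_t/w_t\to0$, so $H_t\to\infty$ by (8). By Step 1, this has probability zero unless $\delta_ig>I_i$ for some $i$. We may therefore assume that $g>g^*>0$, which gives $\sum_tY_t/\Pi_t<\infty$. The ratio $V_t=w_t/\Pi_t$ satisfies

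$$
V_{t+1}=(1-c_t/w_t)V_t+Y_{t+1}/\Pi_{t+1}.
$$

It is bounded, and on $\mathcal H$ its increments are absolutely summable. Its limit is at least $V_n\prod_{t\ge n}(1-c_t/w_t)$, which is positive for large $n$.

It follows that $t^{-1}\log[\theta_{ti}(1+w_t)^{\delta_i}]\to\delta_ig-I_i$ for every $i$, where $I_1=\delta_1=0$. Part 1 of Theorem 2.1 now gives the rate of $c_t/w_t$. If the maximizer $j$ is unique, then $H^j(w_t,\theta_t)\to0$, and part 2 gives (3). ∎

*Proof of Theorem 3.2.* Part 1 was shown in Step 3 above. If $g_0>g^*$, the limit in (12) is positive. Then $\mathcal M_0$ is null, which proves part 3.

In part 2, positivity and the limit as $w\to\infty$ follow from Lemma B.3. For the other limit, take $\eta>0$ with $g_\eta<g^*$. By Lemma B.1, $\Lambda_t\to0$ almost surely, so $\sup_t\Lambda_t$ is finite. Since $H_t\to\infty$ on $\mathcal H$, (10) gives

$$
\psi(w,z,\theta)\le\mathbb P(\tau_\eta<\infty)\le\mathbb P\big(H_0\sup_t\Lambda_t>h_\eta\big). \tag{13}
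$$

As $\theta\to e_1$, we have $H_0\to0$, and the right side tends to zero. ∎

The last proof uses the exponential change of measure from ruin theory (see Asmussen and Albrecher, 2010). The extra difficulty is to keep wealth in the region where (11) applies.

*Proof of Theorem 3.3.* Write $\delta=\delta_2$ and $L_t=L_{t2}$, and let $\varphi<1/2$. Constants may now depend on $(w,z)$ and on auxiliary parameters, but not on $\varphi$.

Let $Q_{s,\eta}$ be the matrix (4) with $1-\alpha(z)+\eta$ in place of $1-\alpha(z)$, and let $\chi_\eta(s)$ be its spectral radius. Then

$$
\mathbb E\big[(L_tA_t(\eta)^\delta)^s\big]=(Q_{s,\eta}^t\mathbf 1)(z)\le C\chi_\eta(s)^t. \tag{14}
$$

The function $\log\chi_\eta$ is convex and vanishes at zero. By the perturbation formula for a simple eigenvalue, its derivative there is $\delta g_\eta-I_2$, which is negative for small $|\eta|$. In particular, $\zeta>0$, $\chi<1$ on $(0,\zeta)$, and $\chi>1$ on $(\zeta,1]$.

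**Step 1: upper bound.** Fix $s\in(0,\zeta)$ and a small $\eta>0$ with $\chi_\eta(s)<1$. The matrix with entries $P_1(z,\hat z)^{1-s}P_2(z,\hat z)^s$ is irreducible. By Hölder's inequality, its row sums are at most one, and one of them is smaller because $P_1\ne P_2$. Its spectral radius is thus less than one. Choose $\lambda<1$ above both this radius and $\chi_\eta(s)$. Then $\mathbb EL_t^s\le C\lambda^t$.

With $Y_0:=1$, we have $x_t=\sum_{k=0}^tY_kA_t(\eta)/A_k(\eta)$. Conditioning on $\mathcal F_k$ and using (14),

$$
\mathbb E\big[L_t^s\,(Y_kA_t(\eta)/A_k(\eta))^{\delta s}\big]\le C\lambda^{t-k}\,\mathbb E[L_k^sY_k^{\delta s}]\le C\lambda^t.
$$

Therefore $\mathbb E\Lambda_t^s\le C(t+2)^{1+\delta s}\lambda^t$, and $\mathbb E\sup_t\Lambda_t^s<\infty$. Since $H_0\le C\varphi$, Markov's inequality and (13) give $\psi\le C\varphi^s$.

**Step 2: a lower bound of order $\varphi$.** If $H_t>h_\eta$, then $\theta_{t2}(1+w_t)^\delta\ge h_\eta/2$, as one sees by treating $\theta_{t1}\ge1/2$ and $\theta_{t1}<1/2$ separately. Lemma B.3 and the strong Markov property give, for each fixed small $\eta>0$,

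$$
\psi\ge C^{-1}\,\mathbb P(\tau_\eta<\infty). \tag{15}
$$

Let $T$ be the first date at which $\varphi L_t>1$. Then $\tau_\eta\le T$ and $\varphi L_T\le1/\iota$. Under $\mathbb P^2$ we have $L_t\to\infty$, so $T$ is almost surely finite. Hence $\mathbb P(T<\infty)=\mathbb E^2[1/L_T]\ge\iota\varphi$. Together with Step 1, this proves the theorem when $\zeta=1$.

**Step 3: the lower bound when $\zeta<1$.** Fix $s'\in(\zeta,1)$ and a small $\eta>0$ with $\chi_{-\eta}(s')>1$. There is an $s\in(0,s')$ with $\chi_{-\eta}(s)=1$, and $\chi_{-\eta}(s/2)<1$. Write $A_t=A_t(-\eta)$ and $X_t=L_tA_t^\delta$. Let $v$ be a positive right eigenvector of $Q_{s,-\eta}$. Then

$$
M_t:=X_t^s\,v(Z_t)/v(Z_0)
$$

is a positive martingale with mean one. Let $\mathbb Q$ be the law with density $M_t$ on $\mathcal F_t$.

Under $\mathbb Q$, the chain $\{Z_t\}$ is irreducible. Given the chain, the innovations are independent with laws that depend on the current state, and $\log R_t$ is integrable. So $t^{-1}\log X_t$ converges $\mathbb Q$-almost surely to a constant $\mu$. By (14), $\mathbb E^{\mathbb Q}X_t^{-s/2}\le C\chi_{-\eta}(s/2)^t$, and therefore $\mu>0$.

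The process $L_t/M_t$ is a nonnegative $\mathbb Q$-martingale, so $\sup_tL_t/X_t^s<\infty$ $\mathbb Q$-almost surely. Because $s<1$, it follows that $A_t^\delta=X_t/L_t\to\infty$. Choose $b>0$ such that $\mathbb Q(\inf_tA_t\ge b)\ge3/4$ from every initial $z$. Fix $\nu\in(0,\mu)$, and let

$$
G_n:=\big\{\min_{t\le n}A_t\ge b,\ \ |\log X_n-\mu n|\le\nu n\big\}.
$$

For large $n$, $\mathbb Q(G_n)\ge1/2$, and so

$$
\mathbb P(G_n)=\mathbb E^{\mathbb Q}[1/M_n;G_n]\ge C^{-1}e^{-s(\mu+\nu)n}.
$$

By Lemma B.2, with probability bounded below independently of $\varphi$, the state after one period has wealth at least $\max\{1,\bar w_\eta/b\}$. Its posterior odds on $P_2$ are at least $\iota\varphi$. Restart the clock at that state, and take

$$
n=\Big\lceil\frac{\log(1/(\iota\varphi))}{\mu-\nu}\Big\rceil.
$$

On $G_n$, either $\tau_\eta<n$, or (11) gives $H_n\ge\iota\varphi X_n\ge1>h_\eta$. In both cases $\tau_\eta$ is finite. By (15), for small $\varphi$,

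$$
\psi\ge C^{-1}\varphi^{\,s(\mu+\nu)/(\mu-\nu)}.
$$

Letting $\nu\downarrow0$ and then $s'\downarrow\zeta$ gives $\limsup_{\varphi\downarrow0}\log\psi/\log\varphi\le\zeta$. Step 1 gives the matching bound on the lower limit. ∎

## Appendix C. Proof of Section 4 Results

We use the following test, in which powers of vectors are taken entrywise. Suppose that $y\in(1,\infty)^{\mathsf Z}$ satisfies

$$
P_1D_{1-\gamma}\,y^\gamma\le(y-\mathbf 1)^\gamma. \tag{16}
$$

Then $r(P_1D_{1-\gamma})<1$ and $F_1(y^\gamma)\le y^\gamma$. Since $F_1$ is monotone, Proposition 2.1 gives $\alpha(z)\ge1/y(z)$. Hence $g_0\le g-\sum_z\pi(z)/y(z)$.

*Proof of Proposition 4.1.* Assumption 2.1 and the unboundedness of $R$ and $Y$ are immediate. The ratio $\mathbb E_zR/R_f$ lies in $(1,1.00318)$ in the first state and is below one in the second. So $\mathbb E_z\beta R<1$ in both states. Assumption 2.2 then holds with the first state ranked higher and with $P^*$ formed from the first row of $P_1$ and the second row of $P_2$.

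By the weighted arithmetic–geometric mean inequality, $R\ge R_fe^{0.4(\mu(z)+\sigma(z)\epsilon)}$. Thus

$$
\mathbb E_z\beta R^{-1}\le\beta R_f^{-1}e^{-0.4\mu(z)+0.08\sigma(z)^2},\qquad D_{-1}\le\operatorname{diag}(0.99282,\,0.9965).
$$

Neither candidate is fragile, so $g^*=\infty$ and the remaining assumptions hold.

For $y=(305,310)$, the left side of (16) is at most $(92407,\,95434)$, and the right side is $(92416,\,95481)$. The first state has stationary probability below $0.87$, so Jensen's inequality gives

$$
g\le\log R_f+0.87\times0.00318<0.0031<1/310.
$$

Hence $g_0<0$, and Theorems 3.1 and 3.2 apply. ∎

*Proof of Proposition 4.2.* Assumption 2.1 and the unboundedness of $R$ and $Y$ hold for every $\sigma>0$. Since $0.94\times1.03<1$, Assumption 2.2 holds for small $\sigma$, with the normal state ranked higher and $P^*=P_1$. We have $\pi=(25/26,1/26)$ and, for every $\sigma$,

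$$
I_2=\frac{\log(5/3)}{26}<0.0197,\qquad g=\frac{25\log1.03+\log0.8}{26}\in(0.0198,\,0.0199).
$$

The crisis diagonal entry of $P_2D_{-1}$ is at least $0.9\times0.94/0.8>1$, so $r(P_2D_{-1})>1$. By log-convexity, $P_2$ is fragile with $p_2<1$. Hence $\delta_2>1$ and $g^*<I_2<g$.

At $\sigma=0$ and $y=(43,55)$, the left side of (16) is below $(73925,\,157405)$, and the right side is $(74088,\,157464)$. The inequality is strict, so it persists for small $\sigma$. Therefore $P_1$ is not fragile, and $g_0<0.0199-25/(26\times43)<0$. This verifies Assumptions 2.3 and 3.1.

Finally, $Y_t\le w_t^\circ\le a_t(0)w_{t-1}^\circ+Y_t$, so Lemma B.1 gives $t^{-1}\log w_t^\circ\to0$. The claim about $w_t$ follows from Theorems 3.1 and 3.2. ∎
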